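# Shortest Conformal Intervals from Misspecified Quantile Models: The Optimal Trade-off Between Constant and Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Hierarchical Interquantile Regression (HIR), a conformal method for nearly shortest prediction intervals that does not need a correct quantile model, and we prove a matching lower bound. Suppose that the data are i.i.d., the conditional distribution functions are continuous, and each conditional quantile is modeled by at most $N$ functions. Let $\mathrm{opt}$ be the smallest error achievable in the model, where the error is the expected coverage error of the worst interquantile interval. We ask when a procedure can guarantee expected error at most $\kappa\cdot\mathrm{opt}+\varepsilon$ in both conditional coverage and length, with length measured on the probability scale.

For every integer $k\ge1$ and $2k<\kappa<2k+2$, the best remainder $\varepsilon$ from $n$ observations, in the worst case over models, has exact order
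$$(\log N/n)^{k/(2k+1)}.$$
This holds for $n^C\le N\le e^n$, where $C$ depends on $\kappa$ and the coverage level. For $\kappa<2$ the remainder does not tend to zero. Hence no constant factor is compatible with the root-$n$ rate, although one is for the coverage of equal-tailed intervals. HIR attains each of these rates with finite-sample marginal coverage and without unimodality. The results are statistical: training HIR is not computationally efficient.

## 1 Introduction

Conformal prediction turns a fitted model into prediction intervals with guaranteed marginal coverage (Vovk, Gammerman, and Shafer 2005). The length and conditional coverage of those intervals still depend on the model.

Conformalized quantile regression (CQR; Romano, Patterson, and Candès 2019) fits two fixed quantiles, which can waste length on skewed responses. Conformal histogram regression (CHR; Sesia and Romano 2021) and conformal interquantile regression (CIR; Guo, Luo, and Zhou 2026) fit many quantiles and select a short window separately for each input. CIR shows that this selection can be computationally cheap.

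Its statistical cost is less clear. Any window may be selected, so the analysis needs all fitted quantiles to be accurate at the same input. The conditional guarantees of CHR and CIR obtain this by assuming a consistent quantile model and a unimodal response. Guo, Luo, and Zhou describe consistency as crucial and difficult to meet in practice. This raises the question of what adaptation to skewness costs when the model is only approximately right.

We answer it for models with at most $N$ candidate functions per quantile level, i.i.d. data and continuous conditional distributions. Consider guarantees of the form
$$\text{expected error}\ \le\ \kappa\cdot\mathrm{opt}+\varepsilon ,$$
where $\mathrm{opt}$ is the approximation error of the model. For the conditional coverage of an equal-tailed interval, a fixed $\kappa$ allows $\varepsilon=O(\sqrt{\log N/n})$. For shortest intervals the best worst-case remainder is a step function of $\kappa$, provided that $n^C\le N\le e^n$ for a constant $C$ depending on $\kappa$ and the coverage level:

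| Constant $\kappa$ | Order of the best remainder |
|---|---|
| $\kappa<2$ | $1$ |
| $2<\kappa<4$ | $(\log N/n)^{1/3}$ |
| $4<\kappa<6$ | $(\log N/n)^{2/5}$ |
| $2k<\kappa<2k+2$ | $(\log N/n)^{k/(2k+1)}$ |

The same table governs the estimation of all conditional quantiles at once, which is the input that CHR and CIR require.

Both directions rest on one mechanism. Counts in a narrow interquantile interval have small variance, so many narrow intervals can be checked at once. An arbitrary quantile can be reached through $k$ checked intervals of decreasing width, but each of them adds the model's error once more. This gives the upper bound. For the lower bound, we stack small perturbations at $k+1$ nested scales. The model tracks their sum to within the height of one perturbation, yet the sample reveals none of them.

Section 2 reviews related work, and Section 3 describes HIR. Section 4 states the results and Section 5 concludes. The longer proofs are in the appendix. We report no experiments.

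## 2 Related Work

Our length criterion follows Gao et al. (2025), who compare a prediction set with the smallest one at a slightly higher coverage level. They obtain conditional guarantees without unimodality, assuming an estimate of the conditional distribution that is uniformly accurate on unions of intervals. Li (2026) bounds the excess length of quantile histograms in terms of a uniform quantile error. We determine how small such uniform errors, averaged over inputs, can be made relative to a given model. Other rate results concern different settings. Belloni et al. (2019) treat series quantile regression, Bilodeau, Foster, and Roy (2023) treat conditional densities under Kullback–Leibler risk, and Ohn (2026) treats conformal highest-density sets under Hölder smoothness.

The closest results on optimal constants concern the selection of one of $N$ distributions in total variation. There the constant is 3 for proper selection and 2 for improper selection (Yatracos 1985; Bousquet, Kane, and Moran 2019), and the latter is compatible with a nearly root-$n$ remainder (Bousquet et al. 2021). In our problem each level has its own $N$ candidates, so a grid of $T$ levels has about $N^T$ curves. Treating them as an unstructured list suggests only the exponent $1/3$. To our knowledge, the higher steps and the lower bounds for all steps are new.

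Several tools are borrowed. The training rule is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005), implemented by Hart's minimax argument (see Foster and Vohra 1998; Lee et al. 2022). Kim et al. (2026) also fit quantile levels jointly through a minimax program, with guarantees for proper losses. Hierarchies of intervals are standard for private range queries (Hay et al. 2010). The trade-off between the number of hops and total width resembles that for low-light trees (Dinitz, Elkin, and Solomon 2010). The lower bound uses the second-moment method for mixtures (Ingster and Suslina 2003).

## 3 Proposed Method

### 3.1 Problem Setup

Let $(X,Y)\in\mathcal X\times\mathbb R$ and fix $\alpha\in(0,1)$. Write $P_x$ for the law of $Y$ given $X=x$, and $F(\cdot\mid x)$ for its distribution function.

A *model* assigns to each level $\tau\in(0,1)$ a class $\mathcal F_\tau$ of measurable real functions on $\mathcal X$. A *curve* in the model is a choice of $f_\tau\in\mathcal F_\tau$ for every $\tau$, with $f_0=-\infty$ and $f_1=+\infty$. Curves may cross. For measurability, levels range over a fixed countable dense set containing all levels used below.

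**Quantile error.** For any curve $g$, in the model or not, the coverage error of its worst interquantile interval at $x$ is
$$\Delta(g,x)=\sup_{\sigma,\tau\in[0,1]}\big|F(g_\tau(x)\mid x)-F(g_\sigma(x)\mid x)-(\tau-\sigma)\big| .$$
The approximation error of the model is
$$\mathrm{opt}=\inf_{f\text{ in the model}}\mathbb E\,\Delta(f,X).$$
We write $\mathrm{opt}_T$ for the same quantity with levels restricted to multiples of $1/T$. Thus $\mathrm{opt}_T\le\mathrm{opt}$.

**Interval error.** Let $M_x(\ell)$ be the supremum of $P_x(I)$ over intervals of length $|I|\le\ell$. For an interval $C$, define
$$\mathrm{err}(C,x)=\max\big\{1-\alpha-P_x(C),\ M_x(|C|)-(1-\alpha)\big\}.$$
This lies in $[0,1]$, because $M_x(|C|)\ge P_x(C)$. If $\mathrm{err}(C,x)\le\delta$, then the conditional coverage is within $\delta$ of $1-\alpha$, and $C$ is shorter than every interval with conditional coverage above $1-\alpha+\delta$. For continuous $F$, the oracle shortest interval has error zero.

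A procedure, possibly randomized, knows the model and returns a curve or an interval for each input. It has the *guarantee* $(\kappa,\varepsilon)$ for a loss $L\in\{\Delta,\mathrm{err}\}$ if
$$\mathbb E\,L\le\kappa\cdot\mathrm{opt}+\varepsilon \tag{1}$$
for every distribution with continuous conditional distribution functions. The expectation is over an i.i.d. sample, the randomization and a fresh input $X$.

### 3.2 Hierarchical Interquantile Regression

Suppose that $|\mathcal F_\tau|\le N$ for all $\tau$. Choose a depth $k\ge1$ and a branching number $b\ge2$, and put
$$T=b^k,\qquad \gamma=5k/T .$$
In this section and in Appendix A.1, $f_t$ abbreviates $f_{t/T}$.

At an input $x$, the values $f(x)$ with $f\in\mathcal F_{t/T}$ and $0<t<T$ cut the line into finitely many *cells*, open on the left and closed on the right. A *forecast* $p$ is a probability vector on these cells. We place the mass of each cell at a fixed point of that cell and write $P$ for the resulting distribution function.

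We allow only forecasts whose coordinates are multiples of $1/(n\times\text{number of cells})$. They form a finite set, and every probability vector on the cells is within total variation $1/n$ of one of them.

Let $C(p,x)$ be a shortest run of consecutive cells with $p$-mass at least $1-\alpha+\gamma$. If $\gamma>\alpha$, put $C(p,x)=\mathbb R$. All ties are broken by a fixed rule.

HIR learns by playing against *bettors*, each with a payoff $z$ and a stake $\lambda$.

**Level bettors.** For $j=1,\dots,k$, let $\mathcal G_j$ be the set of multiples of $b^{k-j}$ in $\{0,\dots,T\}$. A *level-$j$ pair* is a pair $s<t$ in $\mathcal G_j$ with $(t-s)/T\le b^{1-j}$. There is one level-$j$ bettor for each choice of $(f_t)_{t\in\mathcal G_j}$ from the model, so there are at most $N^{b^j}$ of them. Given $p$ and $x$, this bettor computes
$$\theta_t=P(f_t(x))-t/T,\qquad D_j=\max_{\text{level-}j\text{ pairs}}|\theta_t-\theta_s| .$$
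It selects a maximizing pair and uses
$$z=\operatorname{sgn}(\theta_t-\theta_s)\Big[P(f_t(x))-P(f_s(x))-\mathbf 1\{y\le f_t(x)\}+\mathbf 1\{y\le f_s(x)\}\Big],\qquad \lambda=\frac{b^{j-1}}{T}.$$
Here $\operatorname{sgn}(0)=1$.

**Coverage bettor.** One further bettor uses
$$z=p(C(p,x))-\mathbf 1\{y\in C(p,x)\},\qquad\lambda=1/T .$$

Every payoff has the form $\pm(p(I)-\mathbf 1\{y\in I\})$, where $I$ is a possibly empty run of cells that does not depend on $y$. Every stake is at most $1/b$.

Let $W_\xi$ be nonnegative weights on the bettors $\xi$ that sum to one. There is a distribution $\mu$ on forecasts such that
$$\sum_\xi W_\xi\,\lambda_\xi\,\mathbb E_{p\sim\mu}\,z_\xi(p,x,y)\le 1/n\qquad\text{for every }y. \tag{2}$$
Indeed, consider the finite game between a forecast and a cell. Against any distribution on cells, a forecast within total variation $1/n$ of it makes every expected payoff at most $1/n$. Von Neumann's minimax theorem then gives $\mu$. We take the lexicographically first solution of these linear inequalities.

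> **Algorithm 1: HIR**
>
> **Input:** training data $(X_i,Y_i)_{i\le n}$, the model, and $k,b,\alpha$.
>
> 1. Give capital $1/(k+1)$ to the coverage bettor. For each $j$, divide capital $1/(k+1)$ equally among the level-$j$ bettors.
> 2. For $i=1,\dots,n$, let $\mu_i(x)$ solve (2) with weights proportional to the current capitals. Then multiply each bettor's capital by $1+\lambda\bar z_i$, where $\bar z_i=\mathbb E_{p\sim\mu_i(X_i)}z(p,X_i,Y_i)$.
> 3. At a new input $x$, draw $i$ uniformly from $\{1,\dots,n\}$ and then $p\sim\mu_i(x)$.
>
> **Output:** the curve $\hat g_\tau(x)=\inf\{y:P(y)\ge\tau\}$ and the interval $C(p,x)$.

### 3.3 Conformal Calibration

We calibrate with the counting score of CIR, started from the interval of Algorithm 1.

> **Algorithm 2: Calibrated HIR**
>
> **Input:** the output of Algorithm 1, $n$ calibration points and a test input.
>
> 1. For each calibration or test input $x$, independently draw $C_0(x)=C(p,x)$ as in Algorithm 1.
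> 2. Obtain $C_{r+1}(x)$ from $C_r(x)$ by adding its shorter adjacent cell, if one exists.
> 3. Score each calibration point by $\min\{r:Y\in C_r(X)\}$.
> 4. Let $\hat r$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score, or $\infty$ if this rank exceeds $n$.
>
> **Output:** $\hat C(x)=C_{\hat r}(x)$, where $C_\infty(x)=\mathbb R$.

## 4 Theoretical Results

Marginal validity needs no condition on the model's accuracy.

**Theorem 4.1 (Marginal coverage).** *If the training, calibration and test points are exchangeable, then $\mathbb P[Y\in\hat C(X)]\ge1-\alpha$.*

*Proof.* Given the training data, the calibration and test scores are exchangeable, because their random draws are made independently by the same rule. The test score is therefore at most $\hat r$ with probability at least $1-\alpha$. Since the sets $C_r$ are nested, this is the event $Y\in\hat C(X)$. ∎

Unless stated otherwise, the remaining results use three assumptions.

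1. **(Sampling)** The observations are i.i.d.
2. **(Continuity)** Each $F(\cdot\mid x)$ is continuous.
3. **(Model size)** $|\mathcal F_\tau|\le N$ for every $\tau$, where $N\ge2$.

Write
$$H=\log\big(e(k+1)N\big),\qquad \kappa_b=2k\,\frac{b+1}{b-1}.$$

**Theorem 4.2 (Upper bound).** *If $n\ge b^{2k+1}H$, then Algorithms 1 and 2 satisfy*
$$\mathbb E\,\Delta(\hat g,X)\le\kappa_b\,\mathrm{opt}_T+\frac{12k}{T},\qquad \mathbb E\,\mathrm{err}(\hat C(X),X)\le\kappa_b\,\mathrm{opt}_T+\frac{19k}{T}.$$

The algorithms do not use the value of $\mathrm{opt}_T$. The next theorem applies to every procedure, whatever its computational cost and whether or not it has marginal coverage.

**Theorem 4.3 (Lower bound).** *Let $k\ge0$ be an integer and let $0\le\kappa<2k+2$. There are $c,C>0$, depending only on $k,\kappa,\alpha$, with the following property. Whenever $n\ge2$ and $n^C\le N\le e^n$, there is a model on a finite feature space for which every procedure with $n$ observations and guarantee $(\kappa,\varepsilon)$, for either loss, has*
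$$\varepsilon\ge c\,(\log N/n)^{k/(2k+1)} .$$
*It is enough that (1) holds when $X$ is uniform and the conditional densities on $[0,1]$ lie between $1/2$ and $3/2$. For $k=0$, the conclusion holds for every $N\ge2$.*

Let $\varepsilon^*(\kappa,n,N)$ be the infimum of all $\varepsilon$ such that every model satisfying Assumption 3 admits a procedure with $n$ observations in total and guarantee $(\kappa,\varepsilon)$.

**Corollary 4.4 (Optimal trade-off).** *Let $k\ge1$ and $2k<\kappa<2k+2$. For either loss, and in the range of $n$ and $N$ in Theorem 4.3,*
$$\varepsilon^*(\kappa,n,N)\asymp(\log N/n)^{k/(2k+1)},$$
*with constants depending only on $\kappa$ and $\alpha$. For intervals, the rate is attained with finite-sample marginal coverage.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, use $n'=\lfloor n/2\rfloor$ points for each algorithm and take $b=\lfloor(n'/H)^{1/(2k+1)}\rfloor$. If $b\ge2$ and $\kappa_b\le\kappa$, apply Theorems 4.1 and 4.2. Otherwise $\log N/n$ is bounded below by a positive constant, and it suffices to output $\mathbb R$ or any curve. ∎

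At the boundary $\kappa=2k$, the same lower bound holds, and Theorem 4.2 matches it with constant $2k+O(k/b)$.

A nearly root-$n$ remainder therefore requires a growing constant. Its order can also be determined.

**Corollary 4.5 (Nearly root-$n$ remainder).** *Fix $A\ge3$. Suppose that $n$ is large and $(\log n)^2\le\log N\le\sqrt n$. For either loss, the infimum of all $\kappa$ with*
$$\varepsilon^*(\kappa,n,N)\le(\log n)^A\sqrt{\log N/n}$$
*is of order $\log n/\log\log n$, with constants depending only on $A$ and $\alpha$.*

Equal-tailed intervals face no such trade-off. A routine adaptation of Yatracos's minimum-distance method shows this.

**Proposition 4.6 (Two fixed quantiles).** *There are estimates $\hat f_{\alpha/2}$ and $\hat f_{1-\alpha/2}$ for which $C(x)=(\hat f_{\alpha/2}(x),\hat f_{1-\alpha/2}(x)]$ satisfies*
$$\mathbb E\,\big|P_X(C(X))-(1-\alpha)\big|\le6\,\mathrm{opt}+4\sqrt{2\log(2N^2)/n}.$$

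The last result covers infinite models, dependent data and unimodal responses. The pseudo-dimension of a class is the VC dimension of its subgraphs $\{(x,y):y\le f(x)\}$.

**Proposition 4.7 (Other settings).**

*(a) Replace Assumption 3 by the condition that each $\mathcal F_\tau$ is countable with pseudo-dimension at most $d$. For $k\ge1$, $2k<\kappa<2k+2$ and $C\log n\le d\le n$, the optimal remainder for either loss lies between constant multiples of*
$$(d/n)^{k/(2k+1)}\qquad\text{and}\qquad\big(d\log(en/d)/n\big)^{k/(2k+1)}.$$
*All constants depend only on $\kappa$ and $\alpha$.*

*(b) Drop Assumption 1. Suppose that $Y_i$, given the past and $X_i$, has a continuous distribution function, and define $\Delta_i$ and $\mathrm{err}_i$ from it. Let $n\ge b^{2k+1}H$, and predict in round $i$ by $C^{(i)}=C(p,X_i)$ with $p\sim\mu_i(X_i)$. For every curve $f$ in the model,*
$$\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{err}_i(C^{(i)},X_i)\le\frac{\kappa_b}{n}\sum_{i=1}^n\mathbb E\,\Delta_i(f,X_i)+\frac{17k}{T}.$$
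*On every data sequence, the coverage averaged over rounds and over the draws of $p$ is at least $1-\alpha$.*

*(c) For the loss $\Delta$ and $k\ge1$, suppose that (1) is required only for nonincreasing conditional densities on $[0,\infty)$. Then the lower bound of Theorem 4.3 holds with exponent $2k/(4k+1)$.*

**Remark.** Part (c) shows that unimodality does not restore the root-$n$ rate for estimating all quantiles at once. We do not claim that its exponent is sharp, or that it extends to the interval loss. The lower bounds are worst-case over models, and particular models may allow faster rates.

## 5 Conclusion

Under misspecification, selecting the shortest interval can be polynomially harder than covering with two fixed quantiles. In the worst case over finite models of the sizes considered here, the optimal exponent takes the values $1/3,2/5,3/7,\dots$ and changes exactly at the even values of the constant. HIR attains each step with a hierarchy of depth $k$ on about $(n/\log N)^{k/(2k+1)}$ quantile levels, and it keeps finite-sample marginal coverage.

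HIR maintains exponentially many bettors. Two questions remain open: whether an efficient algorithm attains the same steps, and what the trade-off is for shortest intervals under unimodality.

## Appendix A: Additional Theoretical Results

### A.1 Proof of Theorem 4.2 and Proposition 4.7(b)

Steps 1–4 apply to dependent data, with $F$ denoting the distribution function of $Y_i$ given the past and $X_i$. Fix a curve $f$ in the model. Suppressing $x$, put
$$\delta_t=F(f_t)-t/T,\qquad \theta_t=P(f_t)-t/T,\qquad \eta=\operatorname{osc}\delta,$$
where $\operatorname{osc}$ means supremum minus infimum. Thus $\eta$ is $\Delta(f,x)$ restricted to the grid.

**Step 1: Capitals stay bounded.** By (2), the total capital grows by a factor of at most $1+1/n$ per round, so it ends at most $e$. All capitals stay positive. Hence, on every sequence,
$$\sum_{i=1}^n\log(1+\lambda\bar z_i)\le
\begin{cases}b^jH&\text{for a level-}j\text{ bettor},\\ H&\text{for the coverage bettor}.\end{cases}\tag{3}$$
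We use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

For the coverage bettor, (3) gives $\frac1n\sum_i\bar z_i\le1/T+TH/n\le2/T$. Let $c_i$ be the probability that $Y_i\in C(p,X_i)$ under $p\sim\mu_i(X_i)$. If $\gamma\le\alpha$, then $p(C(p,X_i))\ge1-\alpha+\gamma$, so
$$\frac1n\sum_{i=1}^n c_i\ge1-\alpha+\gamma-\frac2T\ge 1-\alpha. \tag{4}$$
If $\gamma>\alpha$, every $c_i$ equals one.

**Step 2: Each level is accurate.** Consider the level-$j$ bettor that uses $f$. Fix $p$, let $(s,t)$ be its chosen pair, and let $I$ be the interval between $f_s$ and $f_t$. Averaging over $Y\sim F$ gives
$$\mathbb E z=\operatorname{sgn}(\theta_t-\theta_s)\big[(\theta_t-\theta_s)-(\delta_t-\delta_s)\big]\ge D_j-\eta,$$
$$\mathbb E z^2\le p(I)+P_x(I)\le2b^{1-j}+D_j+\eta .$$

Let $\overline{\mathbb E}$ denote expectation over the data, a uniformly chosen round $i$, and $p\sim\mu_i(X_i)$, with all quantities evaluated at $X_i$. Jensen's inequality gives $\bar z_i^2\le\mathbb E_{p}z^2$. Take expectations in (3) and divide by $n\lambda$ to obtain
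$$(1-\lambda)\,\overline{\mathbb E}D_j\le(1+\lambda)\,\overline{\mathbb E}\eta+2\lambda b^{1-j}+\frac{b^jH}{n\lambda}.$$
The last two terms equal $2/T$ and $bTH/n\le1/T$. Since $\lambda\le1/b\le1/2$,
$$\overline{\mathbb E}D_j\le\frac{b+1}{b-1}\,\overline{\mathbb E}\eta+\frac6T. \tag{5}$$

**Step 3: The levels connect all quantiles.** Let $t^{(j)}$ be $t$ rounded down to $\mathcal G_j$, so that $t^{(k)}=t$. For $j\ge2$, the points $t^{(j-1)}$ and $t^{(j)}$ coincide or form a level-$j$ pair. Any two distinct points of $\mathcal G_1$ form a level-1 pair. Therefore
$$\operatorname{osc}\theta\le D_1+2(D_2+\dots+D_k).$$
Define $E=\operatorname{osc}\theta+\eta+2/T$. Summing (5) over these $2k-1$ terms gives
$$\overline{\mathbb E}E\le\kappa_b\,\overline{\mathbb E}\eta+\frac{12k}{T}. \tag{6}$$

**Step 4: $E$ controls both losses.** For every real $y$ there is a $t$ with $f_t<y\le f_{t+1}$, even if the curve crosses. Monotonicity of $P$ and $F$ gives
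$$\theta_t-\delta_{t+1}-1/T\le P(y)-F(y)\le\theta_{t+1}-\delta_t+1/T .$$
Hence $\operatorname{osc}(P-F)\le E$.

We have $P(\hat g_\tau)\ge\tau$, and $P(y)<\tau$ for $y<\hat g_\tau$. By continuity of $F$,
$$\inf(F-P)\le F(\hat g_\tau)-\tau\le\sup(F-P).$$
These inequalities also hold at $\tau=0,1$, because $F-P$ vanishes at $\pm\infty$. Thus $\Delta(\hat g,x)\le E$.

Now let $C=C(p,x)$. If $\gamma>\alpha$, then $\mathrm{err}(C,x)=\alpha<\gamma$. Suppose that $\gamma\le\alpha$. Then $P_x(C)\ge p(C)-E\ge1-\alpha-E$.

To bound the length, take any interval $[y,y']$ with $y'-y<|C|$, and put
$$s=\max\{r:f_r<y\},\qquad t=\min\{r:f_r>y'\}.$$
Then $P_x([y,y'])\le(t-s)/T+\eta$. Also $f_{s+1}\ge y$ and $f_{t-1}\le y'$. So $(f_{s+1},f_{t-1}]$ is empty or is a run of cells shorter than $C$. In both cases
$$1-\alpha+\gamma>P(f_{t-1})-P(f_{s+1})\ge\frac{t-s-2}{T}-\operatorname{osc}\theta .$$
It follows that $P_x([y,y'])\le1-\alpha+\gamma+E$. By continuity of $F$, the same bound holds for $M_x(|C|)$, including when $|C|=\infty$. We have shown that
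$$\mathrm{err}(C,x)\le E+\gamma. \tag{7}$$
Equations (4), (6) and (7) prove Proposition 4.7(b).

**Step 5: Independent data and calibration.** The map $\mu_i$ depends only on the first $i-1$ observations. For i.i.d. data, we may therefore replace $X_i$ by a fresh $X$ in (6). Choosing $f$ to attain $\mathrm{opt}_T$ proves the bound for $\hat g$ and gives
$$\mathbb E\,\mathrm{err}(C_0(X),X)\le\kappa_b\,\mathrm{opt}_T+17k/T .$$

If $\gamma>\alpha$, calibration leaves $C_0=\mathbb R$ unchanged. Suppose that $\gamma\le\alpha$. Given the training data, the coverage of $C_0$ on a fresh pair equals $\frac1n\sum_i\mathbb E[c_i\mid\text{first }i-1\text{ observations}]$. By the Azuma–Hoeffding inequality, it is at least $\frac1n\sum_ic_i-k/T$, except with probability
$$\exp(-2nk^2/T^2)\le\exp(-2k^2b)\le1/T .$$
Hoeffding's inequality gives the same bound on the probability that the covered fraction of calibration points falls a further $k/T$ below this coverage.

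Outside these two events, (4) shows that the covered fraction is at least
$$1-\alpha+\frac{5k-2-2k}{T}\ge1-\alpha+\frac1n .$$
At least $\lceil(1-\alpha)(n+1)\rceil$ scores are then zero, so $\hat C=C_0$. Since $\mathrm{err}\le1$, calibration adds at most $2/T$ to the expected error. ∎

### A.2 Proof of Theorem 4.3

We first prove a bound with explicit parameters.

**Lemma A.1.** *Let $k\ge0$ and $b,m\ge1$ be integers, and let $q\ge3$ be prime. Put $\rho=1/(q-1)$ and $w=\min\{\alpha,1-\alpha\}$. Suppose that $a>0$ and*

- *(i) $a\le a_0:=w\big/\big(9q^2(k+2)^2(qb)^k\big)$;*
- *(ii) $88\,q(k+2)\,na^2\le wbm$;*
- *(iii) $2b(q^2b)^k\le\rho^2q^{m/2}$.*

*Then there is a model with $|\mathcal F_\tau|\le q^{km}+1$ for which every guarantee $(\kappa,\varepsilon)$ from $n$ observations, for either loss, satisfies*
$$3\varepsilon\ge a\big[2(k+1)(1-\rho)-\kappa(1+4\rho)\big]. \tag{8}$$

*Proof.* **Step 1: A tree of intervals.** Write $[b]=\{1,\dots,b\}$. A node $u$ of depth $j\in\{0,\dots,k\}$ is a sequence of $j$ pairs $(s,z)\in\mathbb Z_q\times[b]$. The root has the interval $J_\varnothing=[0,w)$. All intervals in the tree are half-open.

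Split each $J_u$ into $q$ equal *slots*, indexed by $s\in\mathbb Z_q$. A slot consists of a rising ramp, a plateau and a falling ramp. Each ramp occupies a fraction $1/(2k+4)$ of the slot.

Let $\varphi_{u,s}$ equal 1 on the plateau and 0 outside the slot, with a rescaled copy of $3t^2-2t^3$ on the rising ramp and its reflection on the falling ramp. If $j<k$, split the plateau into $b$ equal intervals $J_{(u,(s,z))}$, indexed by $z\in[b]$.

Children lie inside plateaus, so all ramps in the tree are disjoint. Since $(1-\frac1{k+2})^k\ge1/3$, the ramp length $\ell_j$ at depth $j$ satisfies
$$\ell_j\ge\frac{w}{6q(k+2)(qb)^j}. \tag{9}$$
At depth $j$ we also have
$$|\varphi'|\le\frac{3}{2\ell_j},\qquad |\varphi''|\le\frac6{\ell_j^2}\ \text{ a.e.},\qquad \int(\varphi')^2=\frac{12}{5\ell_j}.$$

**Step 2: The distributions.** Let
$$X=\big(v,(r_j,z_j)_{j=0}^k\big)$$
be uniform on $\mathbb Z_q^m\times(\mathbb Z_q\times[b])^{k+1}$. Under the null law $\mathbb P_0$, the response is uniform on $[0,1]$ and independent of $X$.

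An alternative $\beta$ assigns a *key* $\beta_{u,z}\in\mathbb Z_q^m$ to every node $u$ and every $z\in[b]$. The keys send each input along a path in the tree:
$$u_0=\varnothing,\qquad s_j=r_j+\langle\beta_{u_j,z_j},v\rangle,\qquad u_{j+1}=(u_j,(s_j,z_j)).$$
Put $\chi(0)=1$ and $\chi(s)=-\rho$ for $s\ne0$, so that $\sum_{s\in\mathbb Z_q}\chi(s)=0$. Define
$$B(y\mid x)=a\sum_{j=0}^k\sum_{s\in\mathbb Z_q}\chi(s-s_j)\,\varphi_{u_j,s}(y),$$
$$G_\beta(y\mid x)=B\big(y-(1-\alpha)\mid x\big)-B(y\mid x).$$
The two copies of $B$ are supported in $[1-\alpha,1-\alpha+w]$ and $[0,w]$. These intervals lie in $[0,1]$ and have disjoint interiors.

By (i) and (9),
$$|G_\beta'|\le\frac{3a}{2\ell_k}\le\frac1{q(k+2)}\le\frac{\rho}{k+1},\qquad (k+1)a<w. \tag{10}$$
Thus $F_\beta(y\mid x)=y+G_\beta(y\mid x)$ is a distribution function on $[0,1]$, with density between $1/2$ and $3/2$. Call the resulting joint law $\mathbb P_\beta$.

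**Step 3: A small model fits every alternative.** Let $\nu(y,x)$ count the indices $1\le j\le k$ for which $y\in J_{u_j}$. These intervals are nested. In the sum defining $B$, the terms with $j<\nu$ contribute $a$ each, and those with $j>\nu$ vanish. The term $j=\nu$ contributes a value in $[-\rho a,a]$. Hence
$$\big|B(y\mid x)-a\big(\nu(y,x)+\tfrac12\big)\big|\le a\big(\tfrac12+\rho\big). \tag{11}$$
Define
$$f^\beta_\tau(x)=\begin{cases}
\tau+a\big(\nu(\tau,x)+\frac12\big),&0<\tau<w,\\[2pt]
\tau-a\big(\nu(\tau-(1-\alpha),x)+\frac12\big),&1-\alpha\le\tau<1-\alpha+w,\\[2pt]
\tau,&\text{otherwise}.
\end{cases}$$
By (10), these values lie in $(0,1)$. They differ from $\tau$ by at most $(k+1)a$, so
$$|G_\beta(f_\tau^\beta(x)\mid x)-G_\beta(\tau\mid x)|\le\rho a .$$
Together with (11), this gives $|F_\beta(f^\beta_\tau(x)\mid x)-\tau|\le a(\frac12+2\rho)$. Therefore
$$\Delta(f^\beta,x)\le a(1+4\rho)\quad\text{under }\mathbb P_\beta,\text{ for every }x. \tag{12}$$

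For fixed $y$, the tree intervals containing $y$ form one chain of depth at most $k$. Whether an input follows this chain to a given depth depends on $\beta$ only through the keys along the chain, of which there are at most $k$. So $f_\tau^\beta$ ranges over at most $q^{km}$ functions as $\beta$ varies.

Let $\mathcal F_\tau$ consist of these functions and the constant $\tau$. Then $\mathrm{opt}=0$ under $\mathbb P_0$, and $\mathrm{opt}\le a(1+4\rho)$ under every $\mathbb P_\beta$.

**Step 4: No output suits both laws.** Put $h=(k+1)a$. We claim that, for every input, output and alternative, either loss satisfies
$$L_\beta+2L_0\ge2h, \tag{13}$$
where the subscript indicates the law.

On the plateau of slot $s_k$ in $J_{u_k}$, we have $B=h$. Thus $G_\beta=-h$ on this plateau and $G_\beta=h$ on its translate by $1-\alpha$.

*Intervals.* Some interval of length $1-\alpha$ therefore has conditional mass $1-\alpha+2h$ under $\mathbb P_\beta$. The density is at most 2, so shortening that interval if necessary gives
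$$M_x(|C|)\ge1-\alpha+2h-2(1-\alpha-|C|)_+ .$$
Under the null, $\mathrm{err}(C,x)\ge(1-\alpha-|C|)_+$. This proves (13).

*Curves.* Choose levels $\sigma$ in the plateau and $\tau$ in its translate. Let $F_0$ be the null distribution function. Both $|F_0(g_\sigma)-\sigma|$ and $|F_0(g_\tau)-\tau|$ are at most $L_0$. Since $F_\beta=F_0+G_\beta\circ F_0$ and $|G_\beta'|\le1/2$,
$$F_\beta(g_\tau)-F_\beta(g_\sigma)-(\tau-\sigma)\ge-L_0+2h-L_0 .$$
This again proves (13).

**Step 5: The alternatives cannot be detected.** Draw all keys independently and uniformly, and let $\mathbb Q=\mathbb E_\beta\,\mathbb P_\beta^n$. For independent draws $\beta,\tilde\beta$,
$$\mathbb E_{\mathbb P_0^n}\Big(\frac{d\mathbb Q}{d\mathbb P_0^n}\Big)^2=\mathbb E(1+O)^n\le\mathbb E\,e^{nO},\qquad O=\mathbb E_X\int_0^1G_\beta'G_{\tilde\beta}'\,dy .$$
Here $1+O\ge0$, since it is an inner product of densities.

Write $\omega_{u,z}=\beta_{u,z}-\tilde\beta_{u,z}$. Because ramps are disjoint, only nodes shared by the two paths contribute to $O$. Direct calculation gives
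$$\sum_s\chi(s-s')\chi(s-s'')=(1+\rho)\chi(s'-s'').$$

Fix a node $u$ of depth $j$ and an index $z\in[b]$. Let $\mathcal A_u$ be the list of the $j$ key differences on the path to $u$. Given $v$, the probability that both paths reach $u$ and that $z_j=z$ is
$$b^{-1}(qb)^{-j}\,\mathbf 1\{\langle\omega,v\rangle=0\text{ for all }\omega\in\mathcal A_u\}.$$
On this event, $s_j-\tilde s_j=\langle\omega_{u,z},v\rangle$. Counting both copies of $B$, the contribution of $(u,z)$ to $O$ is
$$\frac{24(1+\rho)a^2}{5\ell_j\,b(qb)^j}\;\mathbb E_v\Big[\mathbf 1\{\langle\omega,v\rangle=0\text{ for all }\omega\in\mathcal A_u\}\;\chi(\langle\omega_{u,z},v\rangle)\Big].$$

If $\omega_{u,z}\notin\operatorname{span}\mathcal A_u$, then $\langle\omega_{u,z},v\rangle$ is conditionally uniform, and the contribution is zero. Otherwise, by (9) and (ii), it is at most
$$\frac{44\,q(k+2)a^2}{wb}\le\frac m{2n}.$$

Expose the key differences in order of depth. Given those already exposed, each belongs to the relevant span with probability at most $q^{k-m}$. There are at most $K=2b(qb)^k$ keys. Using $q>e$ and (iii),
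$$\mathbb E\,e^{nO}\le\big(1+q^{k-m}e^{m/2}\big)^K\le\exp\big(Kq^{k-m/2}\big)\le e^{\rho^2}.$$
By Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb Q,\mathbb P_0^n)\le\tfrac12\sqrt{e^{\rho^2}-1}\le\rho .$$

**Step 6: Conclusion.** For the procedure's output at a fresh input, let $Z=\min\{2h,2L_0\}$. This variable lies in $[0,2h]$ and does not involve $\beta$. The fresh input has the same law in all cases.

The guarantee under the null gives $\mathbb E_0Z\le2\varepsilon$, so $\mathbb E_{\mathbb Q}Z\le2\varepsilon+2h\rho$. By (13), $L_\beta\ge2h-Z$. Average the guarantee over $\beta$ and use (12):
$$\kappa a(1+4\rho)+\varepsilon\ge2h(1-\rho)-2\varepsilon .$$
This is (8). ∎

*Proof of Theorem 4.3.* Since $\kappa<2k+2$, we can fix a prime $q$ for which the bracket in (8) is positive.

For $k=0$, take $b=1$, $a=a_0$, and $m$ large enough for (ii) and (iii). The classes have at most two elements, and $a$ does not depend on $n$.

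For $k\ge1$, take
$$m=\Big\lfloor\frac{\log_q(N-1)}{k}\Big\rfloor\asymp\log N,\qquad b=\Big\lceil C_1\Big(\frac n{\log N}\Big)^{1/(2k+1)}\Big\rceil,\qquad a=a_0\asymp b^{-k}.$$
Condition (ii) holds if $C_1$ is large enough. The left side of (iii) is then $O(n^{k+1})$, so (iii) holds when $N\ge n^C$ and $C$ is large enough. Finally, $\log N\le n$ gives $a\asymp(\log N/n)^{k/(2k+1)}$. Apply (8). ∎

### A.3 Remaining Proofs

*Proof of Corollary 4.5.* Put $\varepsilon=(\log n)^A\sqrt{\log N/n}$.

For the upper bound, take $b=\lceil\log n\rceil$ and the largest $k$ with $b^{2k+1}H\le\lfloor n/2\rfloor$. Then $\kappa_b=O(\log n/\log\log n)$. Maximality of $k$ gives $1/T=O(b^{3/2}\sqrt{\log N/n})$. Hence $19k/T\le\varepsilon$ for large $n$, and Theorem 4.2 applies.

For the lower bound, use Lemma A.1 with
$$q=11,\qquad a=\varepsilon,\qquad b=\lceil(\log n)^{2A+3}\rceil .$$
Let $k$ be the largest integer satisfying (i), and put $m=\lfloor\log_q(N-1)/k\rfloor$. Since $n^{-1/2}\le\varepsilon\le n^{-1/5}$ for large $n$, we have $k\asymp\log n/\log\log n$.

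Condition (ii) requires only that $b$ exceed a constant times $k^2(\log n)^{2A}$, which holds. Condition (iii) holds because $(q^2b)^k\le a^{-2}\le n$ and $m/\log n\to\infty$. If $\varepsilon^*\le\varepsilon$, then (8) gives $3\ge1.8(k+1)-1.4\kappa$, as required. ∎

*Proof of Proposition 4.6.* Fix a level $\tau$. Let $\hat f$ minimize
$$S(f)=\max_{g\in\mathcal F_\tau}\frac1n\sum_{i=1}^n\operatorname{sgn}\big(f(X_i)-g(X_i)\big)\big(\mathbf 1\{Y_i\le f(X_i)\}-\tau\big)$$
over $f\in\mathcal F_\tau$. Let $U$ be the largest deviation of these at most $N^2$ averages from their means. Hoeffding's maximal inequality gives $\mathbb EU\le\sqrt{2\log(2N^2)/n}$.

Let $f^\circ$ minimize $R(f)=\mathbb E_X|F(f(X)\mid X)-\tau|$ over $\mathcal F_\tau$, so that $R(f^\circ)\le\mathrm{opt}$. Then $S(f^\circ)\le R(f^\circ)+U$. Taking $g=f^\circ$ and using monotonicity of $F$,
$$S(\hat f)\ge\mathbb E_X\big|F(\hat f(X)\mid X)-F(f^\circ(X)\mid X)\big|-R(f^\circ)-U .$$
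Since $S(\hat f)\le S(f^\circ)$, the triangle inequality gives $R(\hat f)\le3R(f^\circ)+2U$. Add these bounds at the levels $\alpha/2$ and $1-\alpha/2$. If the endpoints cross, replacing their negative signed mass by zero only reduces the error. ∎

*Proof of Proposition 4.7(a).* A class with at most $2^d$ elements has pseudo-dimension at most $d$. Theorem 4.3 with $N=2^d$ therefore gives the lower bound.

For the upper bound, split the data into three parts of size $n'=\lfloor n/3\rfloor$. We may assume $d\le n'$, since the bound is otherwise trivial. At each grid level, keep one function for each labeling $(\mathbf 1\{Y_i\le f(X_i)\})_i$ of the first part. Sauer's lemma leaves at most $N=(en'/d)^d$ functions.

We use the following standard bound (Devroye, Györfi, and Lugosi 1996, Chapter 12). In a countable class of VC dimension at most $d\le n'$, any member chosen to agree with a fixed target in the class on $n'$ i.i.d. points has expected disagreement probability $O(d\log(en'/d)/n')$.

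For the subgraphs of $f$ and its representative $f'$, the disagreement probability equals
$$\mathbb E_X|F(f(X)\mid X)-F(f'(X)\mid X)| .$$
Summing over grid levels, the reduction increases $\mathrm{opt}_T$ by $O(T\log N/n')$ in expectation. This is $O(1/T)$ when $n'\ge b^{2k+1}H$. Apply Theorem 4.2 to the other two parts, choosing $b$ as in Corollary 4.4. ∎

*Proof of Proposition 4.7(c).* Use the construction of Lemma A.1 with
$$a=\min\{a_0,\ell_k^2/12\}\asymp b^{-2k}.$$
Then $|G_\beta'|\le1/2$, and $|G_\beta''|\le1/2$ almost everywhere. Apply the map $y\mapsto-\log(1-y)$ to the response and to all model functions. This preserves $\Delta$ and total variation distances.

In terms of the original coordinate $y\in(0,1)$, the new conditional density is $(1-y)(1+G_\beta'(y\mid x))$. Its derivative is
$$-(1+G_\beta')+(1-y)G_\beta''\le0 .$$
So every conditional density, including the null one, is nonincreasing on $[0,\infty)$.

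Choose $q$ and $m$ as in the proof of Theorem 4.3, and take $b=\lceil C_1(n/\log N)^{1/(4k+1)}\rceil$. Conditions (ii) and (iii) hold as before, and (8) gives $\varepsilon\ge c(\log N/n)^{2k/(4k+1)}$. ∎
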